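# Recursive Mirror Stratification and the Limits of Variance Reduction in Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling approximates a full-data M-estimator from $n$ of $N$ observations. Optimal probabilities and stratification improve the constant in an error of order $n^{-1/2}$, and balanced sampling reaches order $n^{-1}$. We study how small the error can be made without changing the inclusion probabilities or the weights. When the $d$-dimensional score has a continuous component, we construct in nearly linear time a design whose error is at most $(n/n_*)^{-\log(N/n)/(2d)}$ for every subsample it can produce, where $n_*$ is a constant. A subsample of bounded size is therefore as efficient as the full data. With unlimited computation, the optimal error is $N^{-\Theta(n)}$. Under a standard hypothesis on lattice problems, our exponent is optimal up to a constant factor among polynomial-time methods whenever $n$ is at most polylogarithmic in $N$.

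**Keywords:** Balanced sampling, Computational lower bound, Massive data, M-estimation

## 1 Introduction

A massive dataset is often replaced by a small subsample, to which a model is fitted with inverse-probability weights. The usual measure of quality is the distance between this fit and the full-data fit. Optimal subsampling (Wang, Zhu and Ma, 2018) reduces that distance by choosing the probabilities. Wang, Wang and Hu (2026) keep the probabilities and stratify along the leading principal component of the influence function, a method they call MVRS. Both approaches retain the rate $n^{-1/2}$.

Their work raises a basic question. Once the probabilities and weights are fixed, what is the largest possible variance reduction, and how much of it is available at nearly linear cost?

Several literatures give partial answers. The cube method (Deville and Tillé, 2004) and kernel thinning (Dwivedi and Mackey, 2024) match full-data averages to order $1/n$, up to logarithms. The most balanced design solves a linear program that is tractable only for about 30 units (Hasler, Eustache and Tillé, 2026). Karmarkar and Karp (1982) and Turner, Meka and Rigollet (2020) split the data into two groups whose sums differ by $\exp(-c\log^2N/d)$. There, about half the data is kept, and equal inclusion probabilities follow from symmetry. Lueker (1998), Ma et al. (2018) and Barak-Pelleg and Berend (2026) show that single subsets of very high accuracy exist, which does not provide a sampling design.

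This paper proves three results for general inclusion probabilities and smooth convex losses, the third through a simple special case.

1. A nearly linear-time design, without replacement and with exactly the prescribed probabilities, converges faster than every power of $n$.
2. The best design has error $N^{-\Theta(n)}$.
3. Under a lattice hypothesis, polynomial-time methods are limited to error $N^{-O(\log n)/d}$ for polylogarithmic $n$, which matches the first result.

Ordinary stratification stops at $n$ strata because it samples from every stratum. We use far more strata, pair each one with its mirror image, and then stratify the pairs. The recursion adapts the algorithms of Blum, Kalai and Wasserman (2003) and Wagner (2002). The new step is to run it on an unknown, possibly singular distribution while giving every observation its exact inclusion probability. The hardness proof builds on Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) and Vafa and Vaikuntanathan (2025), who treat $k$-SUM and number partitioning.

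Section 2 gives the framework and the theorems. Section 3 describes the algorithm, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Theoretical Framework and the Limits of Variance Reduction

### 2.1 Subsampling with Prescribed Probabilities

Let $X_1,\dots,X_N$ be i.i.d. and let $\hat\theta_N$ minimize $\sum_i l(X_i;\theta)$ over $\mathbb R^d$, with $d$ fixed. Write $\dot l$ and $\ddot l$ for the gradient and Hessian. For a given function $\rho$, put
$$\pi_i=\frac{\rho(X_i)}{\sum_j\rho(X_j)},\qquad t_i=n\pi_i,\qquad \psi(x;\theta)=\frac{\dot l(x;\theta)}{\rho(x)}.$$
A *design* is a random set $S$ of exactly $n$ distinct indices with $\Pr(i\in S\mid\text{data})=t_i$ for every $i$. Define
$$\hat\theta_S=\arg\min_\theta\sum_{i\in S}\frac{l(X_i;\theta)}{\pi_i},\qquad \operatorname{err}(S)=\|\hat\theta_S-\hat\theta_N\|,$$
with $\operatorname{err}(S)=\infty$ unless the minimizer exists and is unique. We write $|\cdot|$ for the maximum norm of a vector, and $\log$ for the natural logarithm.

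**Assumption 1.** The loss is convex in $\theta$. At some $\theta_0$, $\mathbb E\dot l(X;\theta_0)=0$ and $\mathbb E\ddot l(X;\theta_0)$ is positive definite. On a ball $\Theta_0$ around $\theta_0$, the entries of $\dot l$ and $\ddot l$ are bounded by $B$, and $\ddot l$ is Lipschitz in $\theta$ uniformly in $x$.

**Assumption 2.** $1\le\rho\le\omega$ for a constant $\omega$.

**Assumption 3.** There are an integer $r$, a number $p>0$ and a cube $Q=c_0+[0,a]^d$ such that, for every $\theta\in\Theta_0$, the law of $\sum_{i\le r}\psi(X_i;\theta)$ dominates $p$ times the uniform law on $Q$. The same holds for $\dot l$, possibly with another cube.

Assumption 3 allows atoms and scores supported on a surface. Some such condition is needed, since the subsample mean of binary data is always a multiple of $1/n$. The condition on $\dot l$ is used only in Theorem 2(b).

### 2.2 Accuracy in Nearly Linear Time

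**Theorem 1.** Under Assumptions 1–3, let $n_*$ be the constant in (1), and let $n_*\le n\le N/\log^{12}N$. Given a consistent pilot estimate, Algorithm 1 uses $O(N\log\log N)$ arithmetic operations and derivative evaluations. For large $N$ it has the following properties.

(a) Its output $S$ is a design.

(b) With probability tending to one, every set that its sampling step can produce satisfies
$$\operatorname{err}(S)\le (n/n_*)^{-\log(N/n)/(2d)}.$$

(c) For every bounded function $f$, the estimator $N^{-1}\sum_{i\in S}f(X_i)/t_i$ is conditionally unbiased for $N^{-1}\sum_if(X_i)$, and its error is $O_P(n^{-1/2})$.

Part (c) says that the subsample remains useful for quantities it was not designed for.

The function $\log(n/n_*)\log(N/n)$ is concave in $\log n$. Evaluating it at the two ends of the range below gives the following consequence of (b).

**Corollary 1.** If $3^dn_*\le n\le N/\log^{12}N$, then $\sqrt N(\hat\theta_S-\hat\theta_N)\to0$ in probability. Thus $\hat\theta_S$ has the limiting distribution of the full-data estimator, even when $n$ is constant.

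### 2.3 Statistical and Computational Limits

**Theorem 2.** Under Assumptions 1–3 there are constants $c>0$ and $n_{**}$ such that, for $n_{**}\le n\le N^{1/3}$, the following hold with probability tending to one.

(a) Some design has $\operatorname{err}(S)\le N^{-cn}$ for every $S$ in its support.

(b) Every collection of $n$ indices, with or without repetitions, has error at least $N^{-1-(n+1)/d}$.

The exponent of $N$ is of order $n$ here and of order $\log n$ in Theorem 1. The next result attributes the gap to computation.

The shortest independent vectors problem (SIVP) asks for $\ell$ linearly independent vectors of a lattice in $\mathbb R^\ell$ whose maximum length is within a given factor of the smallest possible. In the next assumption, algorithms may be randomized, and polynomial factors in the input length are ignored.

**Assumption 4.** (i) For every $A$ there is $c>0$ such that SIVP with factor $\ell^A$ cannot be solved in time $2^{c\ell}$. (ii) For every $0<\alpha<1/2$, SIVP with factor $2^{\ell^\alpha}$ cannot be solved in time $2^{O(\ell^\alpha)}$.

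These worst-case hypotheses are unproved. They are of the kinds used by Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) and by Vafa and Vaikuntanathan (2025), respectively.

**Theorem 3.** Let $X_i$ be uniform on $[-\frac12,\frac12]^d$, let $l(x;\theta)=\|x-\theta\|^2/2$ and $\rho\equiv1$, and let $n=n(N)$ be computable in polynomial time. Consider randomized algorithms that read digits of the data, run in time $N^b$ with $b\ge1$, and output $n$ indices. Repetitions are allowed and the inclusion probabilities are unrestricted.

(a) Under Assumption 4(i), for every $A$ there is $C=C(A,b)$, independent of $d$, with the following property. If $n\le\log^AN$, no such algorithm attains
$$\operatorname{err}(S)\le(2n)^{-C\log N/d}$$
with probability at least $1/2$ for all large $N$.

(b) Under Assumption 4(ii), if $n\le N/8$ and $\zeta>0$, no such algorithm attains $\operatorname{err}(S)\le\exp(-\log^{3+\zeta}N)$ with probability at least $1/2$ for all large $N$.

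## 3 Recursive Mirror Stratification

Fix a parameter value $\vartheta$, and put $v_i=\psi(X_i;\vartheta)$ and $v(T)=\sum_{i\in T}v_i$. The aim is to make $v(S)$ almost constant.

Let $2\mu$ be the smallest eigenvalue of $\mathbb E\ddot l(X;\theta_0)$. Let $2\gamma$ be that of the second-moment matrix of $(1,\psi(X;\theta_0))$, which is positive by Assumption 3. The algorithm uses the constants in Assumptions 1–3 together with
$$D=d+d^2,\quad \kappa=\Big\lceil\frac{4(D+1)B}{a}\Big\rceil,\quad H=(2d+2)\kappa,\quad\Gamma=8(d+1),$$
$$\eta=\frac{\gamma}{8\omega^2(1+dB^2)},\qquad n_*=\max\Big\{\frac{300H\omega r}{p\eta},\ \frac{4\omega d(D+1)B}{\mu}\Big\}.\tag{1}$$

### 3.1 Cancelling an Error without Changing Probabilities

Most of the subsample is drawn by the fast cube method (Deville and Tillé, 2004; Chauvet and Tillé, 2006).

**Lemma 1.** Let $s_1,\dots,s_N\in[0,1]$ have an integer sum, and let $w_i\in\mathbb R^D$ satisfy $|w_i|\le B$. In $O(N)$ operations one can draw a set $S_0$ of size $\sum s_i$, with inclusion probabilities $s_i$, such that
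$$\Big|\sum_{i\in S_0}w_i-\sum_is_iw_i\Big|\le(D+1)B.$$
Moreover, $\operatorname{Var}(\sum_{i\in S_0}f_i)\le(D+2)\sum_is_if_i^2$ for all real $f_i$.

The remaining error has mean zero. The next lemma cancels such an error using variables whose laws do not depend on it. It combines dithering with the idea of mixability (B. Wang and R. Wang, 2011).

**Lemma 2.** Let $y$ be a random vector with $\mathbb Ey=0$ and $|y|\le\kappa/2$. From $y$ and independent randomness, without knowing the law of $y$, one can generate $u_1,\dots,u_H$, each uniform on $[0,1]^d$, such that $\sum_hu_h=(H/2)\mathbf 1-y$.

To turn these points into observations, we use tables. A *table* of width $\Delta$ and error $\delta$ assigns to each $u\in[0,1]^d$ a random index set $T(u)$ of constant size such that, for a fixed vector $c$, we always have
$$|v(T(u))-c-\Delta u|\le\delta .$$
Its *load* at $i$ is $\Pr\{i\in T(U)\}$ for uniform $U$.

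A *cascade* consists of $H$ tables at each level $j=0,\dots,J$, of width $\Delta_j$ and error $\delta_j$, such that:

- different tables use disjoint sets of indices;
- $\Delta_0\ge a/2$ and $\Delta_{j+1}\ge\Gamma\delta_j$;
- every load is at most $n/(\omega N)$, and hence at most $t_i$.

### 3.2 Strata of Blocks

Set
$$J=\lfloor\log_4(n/n_*)\rfloor,\quad K=\lfloor(N/n)^{3/(4d)}\rfloor,\quad g=\Big\lceil\frac{\omega N}{nK^d}\Big\rceil,\quad g_j=6Hg\,4^{J-j},$$
$$\Delta_j=a(\Gamma/K)^j,\qquad\delta_j=\Delta_j/K,\qquad c_{j+1}=2c_j+\Delta_j\mathbf 1 .$$
A *level-$j$ block* is a set $T$ of $2^jr$ indices with $v(T)=c_j+\Delta_ju$ for some *position* $u\in[0,1]^d$. At each level we divide the unit cube into $K^d$ equal cubic strata.

Split a pool of $\lfloor\eta N\rfloor$ indices into $r$-tuples, called *units*. For $j=0,\dots,J$ in turn, make $M_j=\lceil2\cdot3^jg_jK^d/p\rceil$ trials of the following kind.

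1. Take a fresh unit. The trial fails unless this unit is a level-0 block.
2. For $m=0,\dots,j-1$, let $u$ be the position of the current level-$m$ block. Draw $W$ uniformly from $[-1/K,(\Gamma+1)/K]^d$, and form the perturbed mirror point $x=\mathbf 1-u+W$. Borrow the first unreserved level-$m$ block stored in the stratum of $x$, and adjoin it. If its position is $u'$, the union has level-$(m+1)$ position $K(u+u'-\mathbf 1)/\Gamma$. The trial fails if there is no block to borrow or if the new position is outside the cube.
3. If the final stratum holds fewer than $g_j$ level-$j$ blocks, store the new block and delete the borrowed ones. Otherwise, or on failure, return the borrowed blocks.

Level $j$ is *complete* if every stratum receives $g_j$ blocks. We then reserve $g$ blocks from every stratum for each of $H$ tables. Given $u$, a table returns a uniformly chosen one of its $g$ blocks in the stratum of $u$.

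Stored blocks are disjoint, and every load is at most $1/(gK^d)$. So if all levels are complete, the tables form a cascade.

### 3.3 The Algorithm

**Algorithm 1.**

*Step 1: Pilot refinement and stratification.*

1a) Starting from the pilot, take $O(\log\log N)$ full-data Newton steps. Round the result to a point $\vartheta$ of the grid $e^{-\log^2N}\mathbb Z^d$.

1b) Let $I_1,I_2$ be two fixed disjoint pools of $\lfloor\eta N\rfloor$ indices, and let $I_0$ be the remaining indices. Build a cascade in each pool. Let $\lambda_i$ be the load at $i$, taken as zero if no table uses $i$.

*Step 2: Subsampling and estimation.*

2a) Put $\bar v_i=(1,v_i)$ and $G=\sum_{i\in I_0}\bar v_i\bar v_i^{\mathsf T}$. Define $\xi_i=t_i-\lambda_i$ on $I_1$ and $\xi_i=\lambda_i-t_i$ on $I_2$. On $I_0$ define
$$\xi_i=-\bar v_i^{\mathsf T}G^{-1}\chi,\qquad\text{where }\chi=\sum_{i\in I_1\cup I_2}\xi_i\bar v_i .$$
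Let $t^{(1)}=t-\xi$ and $t^{(2)}=t+\xi$. Choose $\sigma\in\{1,2\}$ by a fair coin.

2b) Draw $S_0$ from the indices outside $I_\sigma$ by Lemma 1, with probabilities $t^{(\sigma)}_i$. Here $w_i$ lists the entries of $v_i$ and of $\ddot l(X_i;\vartheta)/\rho(X_i)$. Put $R_0=v(S_0)-\sum_{i\notin I_\sigma}t_i^{(\sigma)}v_i$.

2c) For $j=0,\dots,J$, apply Lemma 2 to $y=R_j/\Delta_j$. Add to the subsample the sets $T_h(u_h)$ from the level-$j$ tables of $I_\sigma$, and put
$$R_{j+1}=R_j+\sum_{h=1}^H\big[v(T_h(u_h))-\mathbb Ev(T_h(U))\big].$$

2d) Compute $\hat\theta_S$ from the resulting set $S$.

If Step 1 fails, if some $|w_i|>B$, or if $G$ has an eigenvalue below $\gamma N$, draw $S$ by Lemma 1 with $s=t$ and $w=0$ instead.

A level-$j$ trial costs $O(j+1)$, and $\sum_j(j+1)M_j=O(N)$. Constructing and drawing the design after Step 1a) therefore costs $O(N)$.

## 4 Examples

### 4.1 Logistic Regression

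Let $x=(1,z)$, where $z$ is bounded and has a density bounded below on an open set. Suppose the true slope $\beta$ is nonzero, and write $P=\Pr(y=1\mid z)$. Assumption 1 holds. By the inverse function theorem, Assumption 3 holds with $r=2$ if the derivative of
$$(z,z')\mapsto\psi(z,y;\theta_0)+\psi(z',y';\theta_0)$$
has rank $d$ at one point.

For uniform probabilities, $\psi=(P-y)x$. Its derivative in direction $e$ is $P(1-P)(\beta^{\mathsf T}e)x+(P-y)(0,e)$. With $z=z'$, $y=0$ and $y'=1$, these derivatives span all vectors $(0,e)$ and also $x$. Theorem 1 therefore applies to the *unweighted* maximum likelihood estimator, even though selection depends on the responses.

For A-optimal probabilities, $\rho\propto|y-P|\,\|M^{-1}x\|$, where $M$ is the information matrix. Then $\psi(z,0;\theta_0)\propto x/\|M^{-1}x\|$ parametrizes a piece of an ellipsoid. Two distinct tangent hyperplanes span $\mathbb R^d$, so Theorem 1 applies again.

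### 4.2 The Sample Mean

In the model of Theorem 3, take $\Theta_0$ of radius $1/(4d)$, $r=1$, $a=1-1/(2d)$ and $p=1/2$. Then $n_*$ is polynomial in $d$.

Here the algorithm is also polynomial in bit operations, with an exponent independent of $d$. Truncating inputs to $\log^3N$ digits changes no comparison in Section 3.2, with probability tending to one, and the other steps use rationals of polynomial length.

Fix a large time exponent $b$. By Corollary 1 and Theorem 3(a), under Assumption 4(i), the smallest constant $n$ for which error $o_P(N^{-1/2})$ is attainable in time $N^b$ is $e^{\Theta(d)}$. Without a time limit, a subset of size $3d+1$ attains this error (Appendix B).

## 5 Conclusion and Discussion

For scores with a continuous component, prescribed inclusion probabilities impose no polynomial limit on the accuracy of subsampling. The obstacle that remains is computational.

The results have three limitations. First, Algorithm 1 computes the full-data estimate along the way. It produces a small, valid probability sample that reproduces this estimate, and is not a faster way to obtain it. Second, the results are asymptotic, and the constant $n_*$ is large. Third, when $n$ is a power of $N$, Theorems 1 and 3(b) leave $\log(1/\operatorname{err})$ between the orders $\log^2N$ and $\log^{3+\zeta}N$. The same gap separates the Karmarkar–Karp algorithm from the lower bound of Vafa and Vaikuntanathan.

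## Appendix A. Proof of Theorem 1

We prove Lemmas 1 and 2, then analyze Step 2 in Lemma 3 and Step 1 in Lemma 4. Constants denoted by $C$ do not depend on $n$ or $N$.

**Proof of Lemma 1.** While $s$ has at least $D+2$ fractional coordinates, choose $D+2$ of them. There is a nonzero direction on these coordinates that preserves $\sum s_i$ and $\sum s_iw_i$. Move to one of the two ends of the feasible segment, with probabilities that make the move have mean zero. Each move makes a coordinate integral.

At most $D+1$ fractional coordinates remain. Finish by the same moves on pairs, preserving only $\sum s_i$. This gives the size, the inclusion probabilities and the balance bound.

Each martingale increment $e$ has at most $D+2$ nonzero entries, so $(\sum_ie_if_i)^2\le(D+2)\sum_ie_i^2f_i^2$. Over all moves, the values $\mathbb Ee_i^2$ add up to $s_i(1-s_i)$. The variance bound follows. ∎

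**Proof of Lemma 2.** It suffices to treat $\kappa=1$ and apply the result $\kappa$ times to $y/\kappa$. Let $U,V$ be uniform on $[0,1]^d$, independent of each other and of $y$. Put $b_k=\mathbb I(U_k>\frac12-y_k)$.

The first two points are $U$ and $\frac12\mathbf 1-y-U+b$. Both are uniform given $y$, and their sum is $\frac12\mathbf 1-y+b$.

For each $k\le d$ take two more points:

- $V$, with its $k$th coordinate replaced by $(V_k+1-b_k)/2$;
- $\mathbf 1-V$, with its $k$th coordinate replaced by $(2-V_k-b_k)/2$.

Since $\Pr(b_k=1)=\frac12+\mathbb Ey_k=\frac12$ and $b_k$ is independent of $V$, both points are uniform. Their sum is $\frac32-b_k$ in coordinate $k$ and $1$ in the others. All $2d+2$ points therefore add up to $(d+1)\mathbf 1-y$. ∎

**Lemma 3.** Suppose that $I_1$ and $I_2$ carry cascades and that $2\omega n\le N$. Then Step 2 produces a design. If also $\delta_J\to0$ and $\vartheta-\hat\theta_N=o_P(1)$, then with probability tending to one, every outcome satisfies
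$$\operatorname{err}(S)\le C\big(\delta_J+\|\vartheta-\hat\theta_N\|\big).$$

*Proof.* The fallback is a design by Lemma 1, so suppose it is not used.

*Admissibility.* We have $n/(\omega N)\le t_i\le\omega n/N$, and $|\xi_i|\le t_i$ on $I_1\cup I_2$. Thus $\|\chi\|\le2\eta\omega n(1+dB^2)^{1/2}$, and on $I_0$,
$$|\xi_i|\le\frac{2\eta\omega n(1+dB^2)}{\gamma N}\le \frac{t_i}2 .$$
Hence $0\le t_i^{(\sigma)}\le2t_i\le1$ for all $i$. By construction $\sum_i\xi_i\bar v_i=0$, so
$$\sum_it_i^{(\sigma)}=n,\qquad\sum_it_i^{(\sigma)}v_i=\sum_it_iv_i .$$
On $I_\sigma$ we have $t^{(\sigma)}=\lambda$. The loads of a table add up to its constant size. So the probabilities in Step 2b) have an integer sum, and $S$ consists of exactly $n$ distinct indices.

*Cancellation.* Condition on $\sigma$. Then $\mathbb ER_0=0$ and $|R_0|\le(D+1)B\le\kappa\Delta_0/2$.

Suppose $\mathbb ER_j=0$ and $|R_j|\le\kappa\Delta_j/2$. By Lemma 2, $T_h(u_h)$ has the law of $T_h(U)$. Let $e_h$ be the error of table $h$ at $u_h$, so that $|e_h|\le\delta_j$. Since $\Delta_j\sum_h(u_h-\frac12\mathbf 1)=-R_j$,
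$$R_{j+1}=\sum_h(e_h-\mathbb Ee_h).$$
Thus $\mathbb ER_{j+1}=0$ and $|R_{j+1}|\le2H\delta_j=\kappa\Gamma\delta_j/2$, which continues the induction.

It follows that the inclusion probabilities given $\sigma$ are $t^{(\sigma)}$. They average to $t$, so $S$ is a design. For every outcome,
$$\Big|v(S)-\sum_it_iv_i\Big|=|R_{J+1}|\le2H\delta_J.\tag{A.1}$$

*Estimation.* Assumption 1 gives $\hat\theta_N-\theta_0=O_P(N^{-1/2})$. Also $I_0$ contains at least $7N/8$ indices. By the law of large numbers, with probability tending to one, the fallback is not used and $\sum_{I_0}\ddot l(X_i;\vartheta)\succeq\mu NI$.

Let $F=\sum_{i\in S}l(X_i;\cdot)/\rho(X_i)$. Convexity, Lemma 1 and the bound $t_i/\rho(X_i)\ge n/(\omega N)$ give
$$\nabla^2F(\vartheta)\succeq\Big\{\frac{n\mu}{2\omega}-d(D+1)B\Big\}I\succeq\frac{n\mu}{4\omega}I .$$
By the Lipschitz condition, $\nabla^2F\succeq n\mu I/(8\omega)$ on a ball of fixed radius around $\hat\theta_N$.

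Since $\sum_it_i\psi(X_i;\hat\theta_N)=0$, inequality (A.1) gives $\|\nabla F(\hat\theta_N)\|\le C(\delta_J+n\|\vartheta-\hat\theta_N\|)$. Therefore $F>F(\hat\theta_N)$ on a sphere around $\hat\theta_N$ of radius $C(\delta_J+\|\vartheta-\hat\theta_N\|)$, for a larger $C$. The convex function $F$ has its minimizer inside this sphere, where it is strictly convex. ∎

**Lemma 4.** For each fixed $\vartheta\in\Theta_0$ and all large $N$, the construction of Section 3.2 completes every level except with probability at most $N\exp(-\frac14\log^3N)$.

*Proof.* Since $gK^d\le2\omega N/n$,
$$\sum_jM_j\le\frac{72HgK^d4^J}{p}\le\frac{144H\omega N}{pn_*}<\frac{\eta N}{2r}.$$
So there are enough units.

Consider a level-$j$ trial. Condition on all earlier trials, and suppose the lower levels were completed. At most $K^d\sum_{k>m}g_k\le K^dg_m/3$ blocks of level $m$ are ever deleted. Every stratum starts with at least $5g_m/6$ unreserved blocks. Hence at most $2/5$ of the level-$m$ strata are exhausted.

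Let $E_m$ be the part of $[(\Gamma+1)/K,\,1-1/K]^d$ lying in strata that are not exhausted. Since $K\to\infty$, its volume is at least $1/2$.

Suppose the law of the level-$m$ position $u$, restricted to the event of no failure, dominates $\beta$ times Lebesgue measure on $[0,1]^d$. The map $(u,W)\mapsto(x,W)$ preserves volume. For $x\in E_m$, every possible $W$ gives $u=\mathbf 1-x+W\in[0,1]^d$. So $(x,W)$ has density at least $\beta\{K/(\Gamma+2)\}^d$ on this product set.

The borrowed position $u'$ is a function of $x$ with $|u'-x|\le1/K$. The next position is $K(W+u'-x)/\Gamma$, and for fixed $x$ it covers $[0,1]^d$ as $W$ varies. Its density on $[0,1]^d$ is therefore at least
$$\frac\beta2\Big(\frac{\Gamma}{\Gamma+2}\Big)^d\ge\frac{3\beta}8\ge\frac\beta3 .$$

Assumption 3 starts this recursion with $\beta=p$. The trial thus ends in any given stratum with conditional probability at least $p3^{-j}K^{-d}$. The number of arrivals there dominates a binomial variable with mean at least $2g_j$. By Chernoff's bound it is below $g_j$ with probability at most $e^{-g_j/4}$.

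Finally, $g_j\ge(N/n)^{1/4}\ge\log^3N$, and there are at most $N$ strata in all. ∎

**Proof of Theorem 1.** Part (a) is in Lemma 3.

Newton's method converges quadratically from a consistent pilot. Hence $\|\vartheta-\hat\theta_N\|\le Ce^{-\log^2N}\le\delta_J$ with probability tending to one.

The point $\vartheta$ depends on the data, but the grid has only $e^{O(\log^2N)}$ points in $\Theta_0$. By Lemma 4 and a union bound, the construction succeeds at all of them simultaneously with probability tending to one. Lemma 3 then gives, for large $N$,
$$\operatorname{err}(S)\le C(\Gamma/K)^{J+1}\le(N/n)^{-0.7(J+1)/d}.$$
Since $J+1\ge\log_4(n/n_*)$ and $0.7/\log4>1/2$, this proves (b).

For (c), unbiasedness follows from (a). Put $f_i=f(X_i)/\rho(X_i)$. We must show that $\sum_Sf_i-\sum_it_if_i=O_P(\sqrt n)$.

The tables supply $O(2^J)=O(\sqrt n)$ indices, so also $\sum_i\lambda_i=O(\sqrt n)$. The sum over $S_0$ has conditional variance $O(n)$ by Lemma 1. It remains to bound $\sum_i\xi_if_i$.

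The two pools are independent and of equal size, so
$$\sum_{I_1}t_if_i-\sum_{I_2}t_if_i=O_P(n/\sqrt N).$$
The same holds with $\bar v_i$ in place of $f_i$, because $\vartheta-\theta_0=O_P(N^{-1/2})$. Hence $\sum_{I_0}|\xi_i|\le C\|\chi\|=O_P(\sqrt n)$, and $\sum_i\xi_if_i=O_P(\sqrt n)$. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** We build cascades with a single level. Fix $\vartheta\in\Theta_0$. By Assumption 3, we may mark each unit independently with probability $p$ so that the sums of marked units are uniform on $Q$. Put
$$s=\lfloor c_1n\rfloor,\quad m=\lceil2^{d+3}\omega N/n\rceil,\quad\tau=m^{-1/5},\quad K=\lfloor(2\tau)^{-(s-1)/d}\rfloor .$$
Choose $c_1$ small, and then $n_{**}\ge n_*$ so that $s\ge2$. Except with probability $e^{-\Omega(N)}$, each of the $H$ tables in a pool can be given its own $s$ lists of $m$ marked units.

The sum of a marked unit can be written as $c_0+\frac a2\mathbf 1+\frac a{2K}(k+e)$, where $k$ is uniform on $\{-K,\dots,K-1\}^d$ and $e\in[0,1)^d$.

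Start a walk at a fixed point of $\mathcal G=\{0,\dots,K-1\}^d$. At step $j$, from state $x$, choose uniformly a unit of list $j$ with $x+k\in\mathcal G$, and move to $x+k$. The number $m_j(x)$ of such units is binomial with parameters $m$ and $2^{-d}$.

Let $f_j$ be $K^d$ times the probability function of the state after $j$ steps, given the lists, extended by zero outside $\mathcal G$. For $y\in\mathcal G$ put
$$F_j(y)=\frac{2^d}m\sum_{k\text{ in list }j}f_{j-1}(y-k).$$
Given the earlier lists, $F_j(y)$ has mean one. Hoeffding's inequality and a union bound show that, for all $j,x,y$,
$$\tfrac12\le\frac{2^dm_j(x)}m\le2,\qquad|F_j(y)-1|\le\tau\max f_{j-1}.$$
The exceptional probability is $e^{-\Omega(N^{2/5})}$, because $m\tau^2\ge N^{2/5}$ and $\log(sK^d)=O(N^{1/3}\log N)$.

On this event $F_j/2\le f_j\le2F_j$, so $\max f_j\le2+2\tau\max f_{j-1}$. Hence
$$\max f_{s-1}\le4+(2\tau)^{s-1}K^d\le5,\qquad \min_{\mathcal G}f_s\ge\frac{1-5\tau}2\ge\frac14 .$$

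Let $T(u)$ be the union of the units used by the walk, conditioned to end at the grid point indexing the stratum of $u$. This is a table of width $a/2$ and error at most $as/K$.

The unconditioned walk uses a given unit with probability at most $2^{d+1}/m$. Making its endpoint uniform multiplies probabilities by at most four. So every load is at most $n/(\omega N)$.

A union bound makes this valid for all $\vartheta\in\Theta_0\cap N^{-n}\mathbb Z^d$ simultaneously. Take the grid point nearest to $\hat\theta_N$. Since $K\ge N^{(s-1)/(8d)}$ for large $N$, Lemma 3 gives a design with error at most $C(s/K+N^{-n})\le N^{-cn}$.

**Part (b).** Fix a collection $S$. Its estimator depends only on the observations in $S$. If $\hat\theta_S,\hat\theta_N\in\Theta_0$ and $\operatorname{err}(S)\le\epsilon$, then
$$\Big\|\sum_{i=1}^N\dot l(X_i;\hat\theta_S)\Big\|\le CN\epsilon .$$
Condition on the observations in $S$. Group the others into units, and mark these using the condition on $\dot l$ in Assumption 3. If at least one unit is marked, the displayed sum has a bounded density. The event therefore has probability at most
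$$(CN\epsilon)^d+(1-p)^{\lfloor(N-n)/r\rfloor}.$$
Take $\epsilon=N^{-1-(n+1)/d}$ and sum over the at most $N^n$ collections. The total tends to zero. Since $\hat\theta_N\to\theta_0$ in probability, the restriction to $\Theta_0$ is harmless. ∎

**The claim in Section 4.2.** Run the walk of part (a) with $v_i=X_i$, $a=1$, $s=3d+1$ and $m=\lfloor N/s\rfloor$, starting at the center of $\mathcal G$. Then $K$ is of order $N^{3/5}$ and every endpoint is reached. So sums of $s$ observations come within $O(N^{-3/5})$ of every point of $[-\frac15,\frac15]^d$. With probability tending to one, this cube contains $s\hat\theta_N$.

## Appendix C. Proof of Theorem 3

We use the following result of Ajtai (1996) and Micciancio and Regev (2007), in the form given by Peikert (2016, Theorem 4.1.2).

**Proposition 1.** Let $m'$ be polynomial in $\ell$. There is a polynomial $P_0$ such that the following holds for all $\beta$ and all $q\ge\beta P_0(\ell)$. Suppose an oracle, given a uniform matrix $\mathbf A\in\mathbb Z_q^{\ell\times m'}$, finds with non-negligible probability a nonzero integer vector $x$ with $\mathbf Ax\equiv0\pmod q$ and $\|x\|\le\beta$. Then SIVP with factor $\beta P_0(\ell)$ can be solved in randomized polynomial time with this oracle.

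Suppose an algorithm as in Theorem 3 attains error $\epsilon\le1$ with probability at least $1/2$. We build such an oracle from it.

Write $\mathbb T=\mathbb R/\mathbb Z$, identify $\mathbb T^d$ with the centered cube, and let $|\cdot|_{\mathbb T}$ be the maximum distance of a coordinate from the integers. Uniform real numbers are generated digit by digit. Except with negligible probability, polynomially many digits decide all the comparisons below. Put $N_1=N+1$.

**Lemma 5.** Given independent uniform $Y_1,\dots,Y_{N_1}\in\mathbb T^d$, one call to the algorithm finds, with probability at least $1/3$, an integer vector $z$ with at most $n+1$ nonzero entries such that
$$\sum_iz_i=0,\qquad\|z\|_1=2n,\qquad\Big|\sum_iz_iY_i\Big|_{\mathbb T}\le2n\epsilon^{1/4}.$$

*Proof.* If $\epsilon\ge N^{-4/3}$, run the algorithm on $X_i\equiv Y_i-Y_{N_1}$. The mean $\bar X$ satisfies $|\bar X|\le N^{-1/3}$ with probability tending to one. On success,
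$$\Big|\sum_{i\in S}Y_i-nY_{N_1}\Big|_{\mathbb T}\le n(\epsilon+N^{-1/3})\le2n\epsilon^{1/4}.$$

Otherwise choose $k\le N$ uniformly. For $i\ne k$, let $X_i$ be a uniform solution of $NX_i\equiv Y_i$, and let $X_k\equiv Y_k-\sum_{i\ne k}X_i$. These data are i.i.d. uniform and independent of $k$. So with probability at least $\frac12\cdot\frac78$, the algorithm succeeds and $k\notin S$. In that case,
$$\sum_{i\in S}Y_i-nY_k\equiv N\Big(\sum_{i\in S}X_i-n\bar X\Big),$$
and the right side has norm at most $nN\epsilon\le n\epsilon^{1/4}$. ∎

**Lemma 6.** Let $1\le R\le N$, $\Lambda=(2n)^R$ and $M=N_1^5(400n^2)^R$. Given $M$ independent uniform $Y_i\in(\mathbb T^d)^R$, at most $RM$ calls find, with probability tending to one, a nonzero integer vector $z$ with
$$\|z\|_1\le\Lambda,\qquad\Big|\sum_iz_iY_i\Big|_{\mathbb T}\le\Lambda\epsilon^{1/4}.$$

*Proof.* First take a batch of $N_1^4$ independent uniform elements of $\mathbb T^d$. A *run* chooses a random ordered tuple of $N_1$ distinct indices, adds a common uniform shift to those elements, and applies Lemma 5. The shift does not affect the relation, because $\sum z_i=0$.

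The tuples of two runs share two or more indices with probability at most $N_1^{-4}$. Given any pair of tuples sharing at most one index, the shifts make the two inputs independent and uniform. The positions that the runs select within their tuples then have a law that does not depend on the tuples. So the supports of the two outputs meet with probability at most
$$\frac{1+(n+1)^2}{N_1^4}\le\frac{5n^2}{N_1^4}.$$

Make $\lfloor N_1^4/(30n^2)\rfloor$ runs, and keep the successful ones whose supports meet no other. Each run is kept with probability at least $\frac13-\frac16=\frac16$.

Now split a pool of $M'\ge N_1^5$ elements into batches. By Hoeffding's inequality, we obtain at least $M'/(400n^2)$ relations with disjoint supports, except with probability $e^{-\Omega(N)}$.

Apply this to the first of the $R$ components, and replace the pool by the combinations found. Their other components are again independent and uniform, since the coefficient vectors are nonzero and have disjoint supports. Repeat for each component in turn. Each round multiplies the $\ell_1$ norm, and the error bounds for earlier components, by $2n$. ∎

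**Proof of Theorem 3.** Let $m=8\ell^2$, $m'=m+\ell$ and $\beta=6\ell\Lambda$. Let $q$ be a prime between $\beta P_0(\ell)$ and twice that number. Put $k=\lceil\ell/(Rd)\rceil$. We first show that the oracle of Proposition 1 can be implemented if
$$q\le2^\ell,\qquad M\le2^{O(\ell)},\qquad q^k\epsilon^{1/4}\le1.\tag{C.1}$$

*Generating the inputs.* Write $\mathbf A=[\mathbf A_1\mid\mathbf A_2]$ with $\mathbf A_2$ square. With probability tending to one, $\mathbf A_2$ is invertible, and then $\mathbf A_0=-\mathbf A_2^{-1}\mathbf A_1$ is uniform. Draw $b_1,\dots,b_M$ uniformly from $\{0,1\}^m$, and put $a_i=\mathbf A_0b_i$. By the leftover hash lemma, these vectors are jointly within total variation distance $M(q^\ell2^{-m})^{1/2}=o(1)$ of independent uniform vectors.

Following the digit encoding of Brakerski et al. (2013), pad $a_i$ with random digits and cut it into $Rd$ strings of $k$ digits. Use these strings as the leading base-$q$ digits of the coordinates of $Y_i\in\mathbb T^{Rd}$, with all later digits uniform. Apply Lemma 6 to obtain $z$.

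*Decoding.* If a coordinate $Y$ has $j$th digit $a$, then $q^{j-1}Y$ is within $1/q$ of $a/q$ modulo one. Hence
$$\Big|\frac1q\sum_iz_ia_i\Big|_{\mathbb T}\le q^{k-1}\Lambda\epsilon^{1/4}+\frac\Lambda q\le\frac{2\Lambda}q .$$
So $\sum_iz_ia_i\equiv e\pmod q$ for an integer vector with $|e|\le2\Lambda$. With $x=\sum_iz_ib_i$, we have $\mathbf A_1x+\mathbf A_2e\equiv0$ and $\|(x,e)\|\le\beta$.

It remains to check that $x\ne0$. Given $\mathbf A$, the $a_i$ and $z$, the $b_i$ are independent and uniform on their fibres under $\mathbf A_0$. The probability that one of these fibres is a singleton is at most $Mq^\ell2^{-m}=o(1)$. Otherwise, since $z\neq0$, we have $x\ne0$ with conditional probability at least $1/2$. The oracle thus succeeds with probability at least $1/2-o(1)$, in time polynomial in $M$, $N^b$ and $\ell$.

*Part (a).* Given a large $\ell$, take $N=\lceil2^{\tau\ell}\rceil$ for a small constant $\tau$, and $R=\lceil\log\ell/\log(2n)\rceil$. Then $\Lambda\le2\ell^{A+1}$ and $M\le N_1^5\Lambda^9$. Both $q$ and the approximation factor are at most $\ell^{A'}$, where $A'$ depends only on $A$.

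The total running time is $2^{O(b\tau\ell)}$. Choose $\tau=\tau(A,b)$ so that this is below the bound in Assumption 4(i). For large $\ell$,
$$k\log q\le\frac{2A'\ell\log(2n)}{d}.$$
So (C.1) holds for $\epsilon=(2n)^{-C\log N/d}$ with $C=8A'/(\tau\log2)$. This contradicts Assumption 4(i).

*Part (b).* Choose $\alpha<1/2$ with $1/\alpha<2+\zeta$, and take $N=\lceil2^{\ell^\alpha/2}\rceil$ and $R=1$. Then $q$ and the approximation factor are at most $2^{\ell^\alpha}$, and the running time is $2^{O(\ell^\alpha)}$. Moreover,
$$k\log q\le\ell^{1+\alpha}=O(\log^{1+1/\alpha}N)=o(\log^{3+\zeta}N).$$
So (C.1) holds for $\epsilon=\exp(-\log^{3+\zeta}N)$, which contradicts Assumption 4(ii). ∎
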